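# Under competing semantics, every indexed family is case-based learnable from informant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A case-based learner decides for each incoming example whether to store it for good, and a fixed computable similarity measure turns the stored cases into a language. Jantke and Lange proved that the pattern languages can be learnt in this way from positive and negative data under their competing semantics. We extend this theorem to every indexed family of recursive languages, using rational-valued measures as they did. This characterizes the learnable classes: under competing semantics, a class is learnable from such data if and only if it is representable. In this generality the learner cannot be consistent, and the measure can be neither symmetric nor finite-valued. Finitely identifiable indexed families, however, are learnable under both the competing and the standard semantics with a measure induced by a metric. This includes the pattern languages. For these, two stored cases suffice under competing semantics, whereas under standard semantics there is no bound depending on the target alone.

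## 1. Motivation

A system that classifies by the most similar stored case needs a convention for ties. Jantke and Lange [7] compared two conventions. Their *standard semantics* accepts a word if all the most similar cases are positive. Their *competing semantics* also demands that the most similar case be unique. They showed that the two have the same expressive power for individual languages.

Their final learnability theorem [7, Theorem 11] says that the class of all pattern languages is learnable under competing semantics by collecting positive and negative cases. The proof uses two special features of patterns. A pattern language can be recognized with certainty after finitely many examples, and it is either infinite or a singleton. Subsequent work showed that, under standard semantics, even the regular languages cannot be learnt with a fixed similarity measure [10]. One might therefore expect the theorem to depend on such features.

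We show that it needs neither. Under competing semantics, *every* indexed family is learnable with one fixed measure and a finite final case base (Theorem 3). No further classes can be added, because every representable class is contained in an indexed family. The treatment of ties thus decides whether the regular, context-free and context-sensitive languages can be learnt by collecting cases.

Theorems 4 and 5 exhibit properties that have to be given up to reach this generality. Theorems 6 and 7 return to pattern languages and to the questions about standard semantics and symmetry left open in [7].

## 2. Introduction

### 2.1. Case-based learning

We use the model of [7]. The learner may inspect all the data received so far, but it may store only the current example and may never delete a case.

The closest later work is that of Globig and Lange [4], of Sakakibara, Jantke and Lange [10], and of all four authors [3]. In [3, 4], every indexed family is shown to be representable by positive and negative cases with a fixed measure, and several strategies for selecting cases are compared. In [10], the negative result mentioned above is overcome by letting the learner tune parameters of the measure. This yields learnability of all indexed families with a decidable finiteness problem. Our main theorem needs no tuning, no deletion of cases, no recovery of discarded examples and no assumption on finiteness.

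Two ideas are taken from [7]: words serve as codes for languages, and two equally similar positive cases cancel each other. The difficulty in the general setting is that the learner can be forced to store an example just because the target might be finite. Such an example might cancel a case on which earlier, discarded examples depend. Our construction ensures that cancellation occurs only when the learner chooses it.

### 2.2. Text patterns and indexed families

Let $A$ be a finite alphabet with at least two letters. We identify $A^+$ with $\mathbb N=\{0,1,\dots\}$ through the length-lexicographic order, and write $|w|$ for the length of $w$ as a string. Target languages are nonempty subsets of $A^+$. Cantor's pairing function is denoted by $\langle\cdot,\cdot\rangle$.

A *pattern* $p$ is a nonempty string of letters and variables. Its language $L(p)$ consists of the results of substituting nonempty words for the variables, equal variables receiving equal words [1]. Let $\mathit{PAT}$ be the class of these languages.

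An *indexed family* is a sequence $(L_j)_{j\in\mathbb N}$ of sets of words for which "$w\in L_j$" is decidable in $w$ and $j$. We use the same term for the class of its members. Examples are $\mathit{PAT}$ and the regular, context-free and context-sensitive languages.

### 2.3. Inductive inference

An *example* for $L$ is a pair $(w,1)$ with $w\in L$ or a pair $(w,0)$ with $w\notin L$. An *informant* for $L$ is a sequence of examples for $L$ in which every word occurs [5]. The order is arbitrary, and no example need be repeated.

A class belongs to $\mathit{FIN.INF}$, and is called *finitely identifiable*, if some machine, on every informant for every member of the class, outputs one correct description and stops. We shall use the following result of Lange and Zeugmann [8] (see also [7, Theorem 2]).

**Theorem 1.** $\mathit{PAT}\in\mathit{FIN.INF}$.

## 3. Case-based representation of indexed families

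### 3.1. Semantics

#### 3.1.1. Similarity concepts

A *similarity measure* is a total computable function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$. Its first argument is the stored word and its second is the word to be classified. Measures are initially given a finite range in [7], but the proofs of Theorems 10 and 11 there use infinitely many rational values. We follow the latter convention.

A measure is *idempotent* if $\sigma(w,w)=1$ for all $w$. A computable rational-valued metric $\delta$ *induces* the symmetric and idempotent measure $\sigma=1/(1+\delta)$.

#### 3.1.2. Formal semantics

A *case base* $CB$ is a finite set of labelled words in which no word carries both labels. For a given measure $\sigma$, put
$$\operatorname{top}_{CB}(w)=\max\bigl(\{0\}\cup\{\sigma(u,w):(u,d)\in CB\}\bigr).$$

**Definition 1** ([7]). Under *standard semantics*, $CB$ accepts $w$ if $\operatorname{top}_{CB}(w)>0$ and all cases attaining this value are positive. Under *competing semantics*, it accepts $w$ if $\operatorname{top}_{CB}(w)>0$, exactly one case attains this value, and that case is positive. All other words are rejected. The case base *represents* the set of words it accepts.

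**Lemma 1.** *Let $CB\subseteq CB'$. The following holds under either semantics.*

1. *If $CB$ rejects $w$ and $CB'$ accepts $w$, then some added positive case $(u,1)$ satisfies $\sigma(u,w)>\operatorname{top}_{CB}(w)$.*
2. *If $CB$ accepts $w$ and $CB'$ rejects $w$, then some added case $(v,d)$ satisfies $\sigma(v,w)\ge\operatorname{top}_{CB}(w)$. Under standard semantics one can take $d=0$.*

**Proof.** (1) If the top value did not increase, the cases of $CB$ attaining it would form a nonempty subset of those of $CB'$, and $CB$ would accept $w$. So the new top value is attained by an added case. That case is positive because $CB'$ accepts $w$.

(2) Cases below the top value do not affect the classification. Under standard semantics some negative case attains $\operatorname{top}_{CB'}(w)$, and it cannot belong to the accepting base $CB$. □

### 3.2. Representability results

Fix an indexed family $(L_j)$. We construct two measures for it. The first is designed to produce ties, and the second has none. We begin with the device behind Post's simple set [9].

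**Lemma 2.** *There is a decidable set $H$ with infinite complement such that $H\cap L_j$ is infinite whenever $L_j$ is infinite.*

**Proof.** For each $e=\langle j,r\rangle$, put into $H$ the least member of $L_j$ greater than $2e$, if there is one. Membership of $w$ depends only on the numbers $e<w/2$ and is decidable. At most $m$ of the words $0,\dots,2m$ lie in $H$. An infinite $L_j$ contributes arbitrarily large words. □

The members of $H$ are called *hubs*. List the other words as $z_0<z_1<\cdots$ and put $P_n=\{z_{2n},z_{2n+1}\}$. For $n=\langle\langle j,k\rangle,r\rangle$, write
$$j(n)=j,\qquad k(n)=k,\qquad \varepsilon_n=\frac1{n+2},\qquad \lambda_n=k(n)+\varepsilon_n .$$
Each pair $(j,k)$ occurs for infinitely many $n$, and $k(n)\le n\le\min P_n$. Define the $n$th *gate* by
$$G_n=\begin{cases}P_n,&P_n\subseteq L_{j(n)},\\ \{\min(P_n\setminus L_{j(n)})\},&\text{otherwise.}\end{cases}$$
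Thus a gate consists of two words inside $L_{j(n)}$ or of one word outside it. For $u\ne w$, the *score* of $u$ at $w$ is
$$s(u,w)=\begin{cases}
u+1,&u\in H,\\
n+\varepsilon_n,&G_n=\{u,w\},\\
\lambda_n,&u\in G_n\text{ and }w\notin L_{j(n)},\\
0,&\text{otherwise.}
\end{cases}$$
These alternatives are mutually exclusive, and always
$$s(u,w)\le u+1.\tag{1}$$
Put $\sigma_1(w,w)=1$ and $\sigma_1(u,w)=s(u,w)/(1+s(u,w))$ for $u\neq w$. This is an idempotent similarity measure.

A case base is *admissible* if the word of each negative case forms a one-word gate. A one-word gate is *closed* if its word is stored as a negative case. A two-word gate is *closed* if both its words are stored as positive cases. For an unstored word $w$, put
$$\operatorname{pro}(w)=\max\bigl(\{0\}\cup\{s(u,w):(u,1)\in CB\}\bigr),$$
$$\operatorname{con}(w)=\max\bigl(\{0\}\cup\{\lambda_n:G_n\text{ is closed and }w\notin L_{j(n)}\}\bigr).$$
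The two kinds of closed gate have the same rejecting effect.

**Lemma 3.** *Under competing semantics and $\sigma_1$, an admissible case base gives each stored word its own label. It accepts an unstored word $w$ if and only if $\operatorname{pro}(w)>\operatorname{con}(w)$.*

**Proof.** The first assertion holds because $\sigma_1$ takes the value 1 exactly on the diagonal.

Let $w$ be unstored. A negative case with nonzero score at $w$ forms a closed gate $G_n$ with $w\notin L_{j(n)}$. Its score is therefore at most $\operatorname{con}(w)$.

Suppose two stored words have the same nonzero score at $w$. Hubs have distinct integer scores, and the nonzero scores of words in $G_n$ have fractional part $\varepsilon_n$. So the two words form a gate $G_n$, which is closed by admissibility. Since $w\notin G_n$, their score is $\lambda_n$ and $w\notin L_{j(n)}$. Again the score is at most $\operatorname{con}(w)$.

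Hence, if $\operatorname{pro}(w)>\operatorname{con}(w)$, one positive case beats all the others. Now let $\operatorname{pro}(w)\le\operatorname{con}(w)$. Then either all scores are zero, or the highest score is attained by the words of a closed gate. In both situations $w$ is rejected. □

We turn to the second measure. As in [7], our theorems are preceded by informal versions in italics.

*There is a metric for which every initial part of a member of the family extends to a finite representation, and membership in the extension is decidable.*

**Theorem 2.** *For every indexed family $(L_j)$ there is a measure $\sigma_2$, induced by a computable metric, with the following property. From $j$ and $m$ one can compute a decision procedure for a finite set $Q_{j,m}\supseteq\{0,\dots,m\}$ whose words, labelled according to $L_j$, represent $L_j$ under both semantics.*

**Proof.** We first partition $\mathbb N$ into consecutive finite intervals, called *blocks*, and give each block an index. A block is *good for $j$* if its index is $j$ and every $L_j$-label that occurs after the block also occurs in it. We want infinitely many good blocks for each $j$.

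Enumerate the *requirements* $(j,r,b)$, where $j,r\in\mathbb N$ and $b\in\{0,1\}$, effectively and without repetition. Every interval *fits* $(j,r,0)$. An interval fits $(j,r,1)$ if it meets both $L_j$ and its complement.

Suppose the next block is to start at $y$. For $z\ge y$, let $e(z)$ be the position of the first requirement not yet served which $[y,z]$ fits. The function $e$ is nonincreasing, so there is a least $z\ge y$ with $e(z)=e(z+1)$. The next block is $[y,z]$. It *serves* requirement number $e(z)$ and takes the first component of that requirement as its index.

As long as $(j,r,0)$ is unserved, every new block serves it or an earlier requirement. So it is eventually served, and infinitely many blocks have index $j$. If $L_j$ is finite or cofinite, almost all of them are good for $j$.

Otherwise, infinitely many $w$ have an $L_j$-label different from that of $w+1$. For each block $[y,z]$ containing such a $w$, the interval $[y,z+1]$ fits $(j,r,1)$. As long as this requirement is unserved, such a block serves it or an earlier one, because $e(z)=e(z+1)$. Hence all $(j,r,1)$ are served, and the blocks serving them are good for $j$.

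For $u<w$, say that $u$ *agrees with* $w$ if both have the same $L_i$-label, where $i$ is the index of the block of $u$. Put
$$\rho(u,w)=\rho(w,u)=\begin{cases}w^2-u-1,&u\text{ agrees with }w,\\ w^2+u,&\text{otherwise.}\end{cases}$$
For fixed $w$ these values are distinct and lie in $[w^2-w,\,w^2+w-1]$. These ranges are disjoint and increase with $w$.

Let $\delta(w,w)=0$ and $\delta(u,w)=2-1/(\rho(u,w)+1)$ for $u\ne w$. All nonzero distances lie in $[1,2)$, so $\delta$ is a metric. Let $\sigma_2$ be the induced measure. There are no ties, so both semantics return the label of the nearest case. Moreover:

$(*)$ If $w$ is unstored and some stored $u<w$ agrees with $w$, then the largest such $u$ is nearest to $w$.

To define $Q_{j,m}$, go through the blocks in order. Select all blocks that meet $[0,m]$. Select a later block $I$ unless the most recently selected block has index $j$ and contains every $L_j$-label occurring in $I$. Let $Q_{j,m}$ be the union of the selected blocks. It is decidable uniformly in $j$ and $m$.

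Consider a block beyond $m$ that is good for $j$. Once it has been processed, the most recently selected block has index $j$ and contains all labels that occur later. This holds whether or not the good block itself was selected. No further block is selected, so $Q_{j,m}$ is finite.

Words in $Q_{j,m}$ receive their own labels. If $w\notin Q_{j,m}$, the last selected block before $w$ has index $j$ and contains a word that agrees with $w$. By $(*)$, the nearest case lies in this block and agrees with $w$. It therefore carries the correct label. □

## 4. Case-based learning of indexed families

### 4.1. Learning scenario

**Definition 2** ([7, Definition 6]). A *case-based learner* $S$ computes case bases from initial segments of an informant. It starts with the empty base, and at each step it either adds the current example or leaves the base unchanged. It *learns* $L$ with respect to a measure and a semantics if, on every informant for $L$, its bases stabilize on one that represents $L$.

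A class belongs to $\text{C-CBL.INF}$ if one learner learns all its members with respect to one measure under competing semantics. The type $\text{S-CBL.INF}$ is defined in the same way for standard semantics.

A learner is *consistent* if, on informants for members of the class, each of its bases classifies all examples received so far correctly. For the negative results we need the locking sequences of Blum and Blum [2].

**Lemma 4.** *If $S$ learns $L$, there is a finite sequence $\tau$ of examples for $L$ such that $S(\tau)$ represents $L$ and $S(\tau\pi)=S(\tau)$ for every finite sequence $\pi$ of examples for $L$.*

**Proof.** If no $\tau$ had the second property, we could alternately force $S$ to add a case and present the least word not yet shown. Then $S$ would diverge on an informant for $L$. The second property implies the first. □

### 4.2. Learnability results

*Under competing semantics, every class that can be represented with a fixed measure can also be learnt from informant with a fixed measure.*

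**Theorem 3.** *For a class $\mathcal L$ of languages, the following are equivalent.*

1. *$\mathcal L\in\text{C-CBL.INF}$.*
2. *There is a measure for which every member of $\mathcal L$ is represented by a case base under competing semantics.*
3. *$\mathcal L$ is contained in an indexed family.*

*In (1), the measure can be chosen idempotent, and the learner such that each of its bases accepts all positive examples received so far.*

**Proof.** Clearly (1) implies (2). For a fixed measure, an effective list of all case bases gives an indexed family, so (2) implies (3).

Let $\mathcal L$ be contained in $(L_j)$, and use the measure $\sigma_1$. The idea is the following. The learner keeps every positive example accepted, since it may be the last one. If the target is infinite, a hub eventually causes the whole target to be accepted. The words accepted in error are removed by closing a gate. A suitable gate is always still to come, even if the supply of positive or of negative examples has run out.

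The learner $S$ ignores repeated examples, so we may assume that each word appears exactly once. At step $x$, with current base $CB$ and example $(w,d)$, it executes the following instructions. Instruction (A1) is identification by enumeration [5], and (A2) is a one-sided form of Hart's rule [6].

> **(A1)** Find the least $j_x$ such that $L_{j_x}$ is consistent with all examples so far, including $(w,d)$.
>
> **(A2)** If $d=1$ and $CB$ rejects $w$, store $(w,1)$.
>
> **(A3)** If $d=1$, $w\in H$, and no hub was stored at a step $y<x$ with $j_y=j_x$, store $(w,1)$.
>
> **(A4)** If $x=0$, or $j_x\ne j_{x-1}$, or a case has just been stored by (A2) or (A3), perform a *restart*: abandon the current run of the procedure below, if any, and begin a run of CLOSE$(j_x)$. Otherwise pass $(w,d)$ to the current run.

The procedure CLOSE$(j)$ runs alongside the subsequent steps.

> **(B1)** Let $k$ be the least natural number with $k>u+1$ for all words $u$ now stored.
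>
> **(B2)** Wait until all words up to $\max P_k$ have appeared in the informant.
>
> **(B3)** Choose the least $n$ with $j(n)=j$ and $k(n)=k$ such that no word of $P_n$ has appeared yet.
>
> **(B4)** Store the examples for the words of $G_n$ as they arrive. Store nothing else.

Fix an informant for $L\in\mathcal L$. Every step is effective. The sequence $(j_x)$ is nondecreasing, and it reaches the least index $j^*$ of $L$ for the first time at some step $x_0$.

An example passed to CLOSE$(j)$ is labelled according to $L_j$, since otherwise a restart would have occurred. So (B4) stores one-word gates with label 0 and the words of two-word gates with label 1. No other instruction stores negative cases. All bases are therefore admissible, and Lemma 3 applies.

**Claim 1.** *A gate $G_n$ can become closed only through (B4), in a run that chose $n$. If this happens at step $x$, then $j(n)=j_x$ and all words up to $\max P_{k(n)}$ have appeared.*

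The second assertion follows from the first. Instruction (A3) stores only hubs, and (B4) stores only words of the chosen gate. So the first assertion can fail only if (A2) stores the second word $w$ of a two-word gate $G_m=\{u,w\}$.

Consider the first step at which this happens. The claim holds for every gate $G_n$ closed earlier. Since $w\in P_m$ has not appeared before, $k(n)<m$, and hence $\lambda_n<m$. As $(u,1)$ is stored, we obtain
$$\operatorname{pro}(w)\ge s(u,w)=m+\varepsilon_m>\operatorname{con}(w).$$
Thus $w$ is already accepted and (A2) does not apply, a contradiction.

**Claim 2.** *Once $(w,1)$ has been processed, all bases accept $w$.*

This is clear if $w$ is stored. Otherwise $w$ was accepted on arrival, by (A2), so $\operatorname{pro}(w)>\operatorname{con}(w)$ at that time. The value $\operatorname{pro}(w)$ never decreases. A gate $G_n$ closed at a later step $x$ has $j(n)=j_x$ by Claim 1, and $w\in L_{j_x}$. So $\operatorname{con}(w)$ never increases.

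**Claim 3.** *There are only finitely many restarts.*

After step $x_0$, every restart is caused by a positive example. This settles the claim if $L$ is finite.

Let $L$ be infinite. By Lemma 2 and (A3), some hub $h$ is stored at a step $x_1\ge x_0$, and (A3) never applies afterwards. If $G_n$ was closed before step $x_1$, Claim 1 gives $h>\max P_{k(n)}\ge k(n)$, so $\lambda_n<h+1$. If $G_n$ is closed later, then $j(n)=j^*$, so it contributes nothing to $\operatorname{con}(w)$ for $w\in L$. From step $x_1$ on, every unstored $w\in L$ therefore satisfies
$$\operatorname{pro}(w)\ge h+1>\operatorname{con}(w).$$
Hence (A2) never applies again either. This proves the claim.

The last restart begins a run of CLOSE$(j^*)$ that is never abandoned. Every word appears eventually, so this run passes (B2), chooses some $n$ and closes $G_n$. After that the base does not change.

By Claim 2, the final base accepts all of $L$. Let $w\notin L$. If $w$ is stored, it is rejected. Otherwise $\operatorname{con}(w)\ge\lambda_n$. By inequality (1) and (B1), the cases stored before the last run have scores below $k(n)$ at $w$. The only other cases are the words of $G_n$, and their score is $\lambda_n$. Thus $\operatorname{pro}(w)\le\operatorname{con}(w)$, and $w$ is rejected. □

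**Corollary 1.** *The classes of regular, of context-free and of context-sensitive languages, and the class of all finite unions of pattern languages, belong to $\text{C-CBL.INF}$. Moreover, $\text{S-CBL.INF}\subsetneq\text{C-CBL.INF}$.*

**Proof.** The classes listed are indexed families. A class in $\text{S-CBL.INF}$ is contained in the indexed family of all sets representable with its measure, which gives the inclusion. It is proper by the result of [10] on regular languages, or by Theorem 4(1) below. □

We next ask which additional properties can be demanded in Theorem 3. For $1\le n<w$, let $K_{n,w}=\{0\}\cup\{v\ge n:v\ne w\}$. Let $\mathcal K$ be the indexed family consisting of these languages, of $\{0\}$, and of all $\{0,u\}$ with $u>0$. Its members are finite or cofinite, hence regular. Part (1) of the next theorem is a version of the negative result of [10]. We include it because the same argument gives part (2).

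*Already for regular languages, Theorem 3 needs the competing semantics, inconsistent hypotheses and infinitely many similarity values.*

**Theorem 4.**

1. *$\mathcal K\notin\text{S-CBL.INF}$.*
2. *No consistent learner learns $\mathcal K$ under competing semantics, whatever the measure.*
3. *Under either semantics, the class of all finite and all cofinite languages is not learnable with a measure of finite range.*

**Proof.** Suppose $S$ and $\sigma$ contradict (1) or (2). Take $\tau$ from Lemma 4 for $\{0\}$ and put $B=S(\tau)$. Since $B$ contains a positive case, $(0,1)$ occurs in $\tau$. Let $n$ exceed all words in $\tau$, and let $\pi$ list $1,\dots,n-1$ as negative examples.

For $u\ge n$ and $w>n$ with $u\ne w$, consider the sequence $\tau\pi(w,0)(u,1)$. Before its last example the base is still $B$, which rejects $u$. Negative examples alone complete the sequence to an informant for $\{0,u\}$. By Lemma 1(1), $S$ must therefore store $(u,1)$.

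The base $B\cup\{(u,1)\}$ rejects $w$. For a consistent learner this holds by definition. Under standard semantics it follows from Lemma 1(2), because positive examples alone complete the sequence to an informant for $K_{n,w}$. In either case
$$\sigma(u,w)\le\operatorname{top}_B(w).\tag{2}$$

Now present $\tau\pi(n+1,0)$, followed by all other words $u\ge n$ as positive examples. This is an informant for $K_{n,n+1}$. By inequality (2) and Lemma 1(1), the final base rejects every unstored $w>n+1$, a contradiction.

For part (3), start with $(0,1)$ and alternate between two kinds of target: the set of words shown as positive so far, and the complement of the set of words shown as negative so far. Each time, continue along an informant for the current target until the base represents it. This gives an increasing chain of bases that alternately represent finite and cofinite languages.

For every $r$, some word $w$ lies outside the first $r$ finite languages and inside the first $r$ cofinite ones. By Lemma 1(1), the top value at $w$ increases strictly at least $r$ times. So the range of the measure is infinite. □

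The obstacle to symmetry is of a different kind. Its proof uses the computability of the measure and of the learner.

*No symmetric measure allows the context-sensitive languages to be learnt, however many cases are stored.*

**Theorem 5.** *The class of context-sensitive languages is not learnable from informant under competing semantics with a symmetric computable measure.*

**Proof.** Suppose $S$ learns this class with a symmetric $\sigma$. We show that its final bases for a set and for the complement reveal that a particular one of the two is infinite. A diagonal argument then rules this out.

Take $\tau$ from Lemma 4 for $A^+$, and let $T$ be the set of words in $\tau$. Put $B=S(\tau)$ and $\beta(w)=\operatorname{top}_B(w)$. The base $B$ has only positive cases and accepts every word. In particular $T\neq\emptyset$. Call $v\notin T$ *active* if $\sigma(v,z)\ge\beta(z)$ for some $z\ne v$.

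**Claim 1.** *If $w$ is active and $V$ is a finite set with $w\notin V$, then infinitely many $t$ satisfy*
$$\sigma(t,w)\ge\beta(w)\qquad\text{and}\qquad\sigma(t,v)<\beta(v)\ \text{ for all }v\in V.$$

Enlarge $V$ so that it contains $T$, a word $z$ witnessing that $w$ is active, and any prescribed finite set of words other than $w$. Present $\tau$, then $V$ as positive examples, and then all other words as negative examples. The final base represents $V$ and consists of $B$ and negative cases.

Since $V$ is accepted, each negative case $(t,0)$ satisfies $\sigma(t,v)<\beta(v)$ for all $v\in V$. Taking $v=z$ shows that $t\ne w$. Since $w$ is rejected, Lemma 1(2) gives such a case with $\sigma(t,w)\ge\beta(w)$. As $t\notin V\cup\{w\}$ and the prescribed set was arbitrary, the claim follows.

Call a finite set $F$ of active words a *cover* if, for almost all $t$, some $v\in F$ satisfies $\sigma(v,t)\ge\beta(t)$. The *height* of a cover is $\max_{v\in F}\beta(v)$. Fix a cover $Z$ of least height if there is one, and put $Z=\emptyset$ otherwise.

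**Claim 2.** *Let $F$ be a cover and let $w\in F$ maximize $\beta$ on $F$. Then infinitely many $t$ satisfy $\sigma(w,t)>\sigma(v,t)$ for all $v\in F\setminus\{w\}$, together with $\sigma(w,t)\ge\beta(t)$. If $w\notin Z$, the last inequality can be taken strict.*

If $w\in Z$, put $F'=F$. If $w\notin Z$, choose a cover $F'$ of height at most $\beta(w)$ with $w\notin F'$. The cover $Z$ will do if a least height exists. Otherwise any cover of smaller height than $F$ will do.

Apply Claim 1 to $V=(F\cup F')\setminus\{w\}$. By symmetry, infinitely many $t$ satisfy
$$\sigma(w,t)\ge\beta(w)\ge\beta(v)>\sigma(v,t)\qquad\text{for all }v\in V.$$
For almost all of them, some $v\in F'$ has $\sigma(v,t)\ge\beta(t)$. This gives $\sigma(w,t)\ge\beta(t)$, strictly if $w\notin F'$. The claim is proved.

Now enumerate the Turing machines that print sequences of bits. Let $D_i$ be the set of words $w$ such that machine $i$, on input $i$, prints at least one bit within $|w|$ steps and the last of these bits is 0. The sets $D_i$ are uniformly decidable. For each fixed $i$, the languages
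$$E_i^1=(D_i\cup T)\setminus Z,\qquad E_i^0=\bigl((A^+\setminus D_i)\cup T\bigr)\setminus Z$$
are decidable in linear space and hence context-sensitive. Both contain $T$.

For $b\in\{0,1\}$, run $S$ on the informant for $E_i^b$ that consists of $\tau$ followed by the words outside $T$ in increasing order. Let $C^b\supseteq B$ be the final base. Let $F$ be the set of active words stored in $C^0$ or $C^1$.

Every $t\notin T$ is rejected by at least one of the two bases. If $t$ is stored in neither, Lemma 1(2) gives an added word $v\neq t$ with $\sigma(v,t)\ge\beta(t)$, and this $v$ is active. So $F$ is a cover.

Choose $w\in F$ with maximal $\beta(w)$, and choose $b$ and $d$ with $(w,d)\in C^b$. Consider the infinitely many unstored $t$ supplied by Claim 2. At such a $t$, the word $w$ is strictly more similar than all other active words of $C^b$. The remaining words of $C^b$ have similarity at most $\beta(t)$.

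*Case 1: $d=0$.* The negative case $(w,0)$ attains the top value, so $t$ is rejected. Hence $E_i^b$ has infinite complement.

*Case 2: $d=1$.* Then $w\in E_i^b$, so $w\notin Z$ and $\sigma(w,t)>\beta(t)$. Thus $t$ is accepted, and $E_i^b$ is infinite.

Put $g(i)=1$ if $b=d$, and $g(i)=0$ otherwise. We have shown that $D_i$ is infinite if $g(i)=1$, and that its complement is infinite if $g(i)=0$.

The objects $\tau$ and $Z$ are finite and independent of $i$. An oracle for the halting problem finds $C^0$ and $C^1$ and decides which words are active. If we always make the least possible choices, $g$ is therefore total and computable with this oracle.

By Shoenfield's limit lemma [11], some machine $e$ prints, on each input $i$, an infinite sequence of bits converging to $g(i)$. If $g(e)=1$, then $D_e$ is finite. If $g(e)=0$, then $D_e$ is cofinite. Both are impossible. □

Jantke and Lange asked whether their Theorem 11 holds under standard semantics, and whether pattern languages can be represented with a symmetric measure. For rational-valued measures, one construction answers both questions. Relations between case selection and the usual identification types were studied in [4]. The point of the next theorem is that a metric suffices.

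*Every finitely identifiable indexed family can be learnt by collecting cases for the nearest neighbour rule of a fixed metric.*

**Theorem 6.** *Let $(L_j)$ be an indexed family in $\mathit{FIN.INF}$. Then one learner learns it under both semantics with a measure induced by a computable metric. In particular, this holds for $\mathit{PAT}$.*

**Proof.** Use $\sigma_2$, and let $M$ identify the family finitely. The learner simulates $M$ and stores every example until $M$ stops. It then finds the least $j$ consistent with the data and the largest word $m$ seen so far. The data also begin an informant for $L_j$, on which $M$ gives the same output. Hence $L_j$ is the target.

From then on, the learner stores an example exactly if its word lies in $Q_{j,m}$. All earlier examples were stored, and their words lie in $Q_{j,m}$. The bases therefore stabilize on the labelled set $Q_{j,m}$, which is correct by Theorem 2. The assertion about $\mathit{PAT}$ follows from Theorem 1. □

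Finite identification cannot be replaced here by identification with one mind change. To identify $\mathcal K$, conjecture $\{0\}$ until a positive word $u>0$ appears. The target is then $\{0,u\}$ exactly if $u+1$ and $u+2$ are both negative. Otherwise it is some $K_{n,w}$, and $n$ and $w$ can be read off the informant. So one mind change suffices for $\mathcal K$, although $\mathcal K\notin\text{S-CBL.INF}$.

Pattern languages are thus learnable under both semantics, but at different costs. The learner in [7, Theorem 11] stores up to four cases.

*For pattern languages, the optimal bound under competing semantics is two cases. Under standard semantics, the number of cases is unbounded even on some fixed target.*

**Theorem 7.**

1. *Under competing semantics, $\mathit{PAT}$ is learnable from informant with at most two cases and an idempotent measure with values in $\{0,\frac12,1\}$. One case does not suffice for any measure.*
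2. *If $S$ learns $\mathit{PAT}$ from informant under standard semantics with any measure, then there is a pattern language on whose informants the final bases of $S$ have unbounded size.*

**Proof.** (1) Enumerate effectively the pairs $(u_n,p_n)$ of a word and a pattern with $u_n\in L(p_n)$, each infinitely often. Let $c_n$ be the least word that exceeds $u_n$ and all earlier $c_i$ and that lies in $L(p_n)$ if $p_n$ contains a variable. If $p_n$ has no variable, then $L(p_n)=\{u_n\}$ and $c_n\notin L(p_n)$.

Define $R_{c_n}=R_{u_n}\mathbin{\triangle}L(p_n)$, where $\triangle$ is the symmetric difference, and put $R_v=\emptyset$ for all other words $v$. These sets are uniformly decidable, because $(c_n)$ is increasing and $u_n<c_n$. Put
$$\sigma(v,w)=\begin{cases}1,&w=v,\\ \tfrac12,&w\in R_v\setminus\{v\},\\ 0,&\text{otherwise.}\end{cases}$$

The learner stores the first positive example $(u,1)$. It determines a pattern $p$ for the target as in the proof of Theorem 6. Once both are known, it stores the next example whose word is some $c=c_n$ with $(u_n,p_n)=(u,p)$. There are infinitely many such words, so one of them arrives.

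The words $u$ and $c$ receive their own labels. For any other word $w$,
$$\sigma(u,w)\ne\sigma(c,w)\iff w\in L(p).$$
If $p$ contains a variable, both cases are positive, and $w$ is accepted exactly if the two values differ. If $p$ has no variable, the values are equal and $w$ is rejected. So the base represents $L(p)$.

If one case sufficed, $\{(u,1)\}$ would have to represent $\{u\}$ for every $u$. No single case could then represent an infinite language (cf. [7, Theorem 5]).

(2) Fix a letter $a$, and let $U_n=L(x_1\cdots x_n)$ be the set of words of length at least $n$. Assume that the bases on informants for $\{a\}$ have bounded size. We show that they have unbounded size for some $U_n$.

Every finite sequence of negative examples that avoids $a$ begins an informant for $\{a\}$. Choose such a sequence $\tau$ with $S(\tau)$ of maximal size. For every further such sequence $\pi$, the base $S(\tau\pi(a,0))$ is either $S(\tau)$ or $S(\tau)\cup\{(a,0)\}$. Choose $\tau_0=\tau\pi(a,0)$ for which this base is largest, and call the base $N$. Let $n$ exceed the lengths of all words in $\tau_0$.

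**Claim.** *If $|u|\ge n$ and $|w|<|u|$, then $\sigma(u,w)\le\operatorname{top}_N(w)$.*

Let $\pi$ list, as negative examples, all words other than $a$ that are shorter than $u$. Put $N'=S(\tau\pi(a,0))$, so that $N'\subseteq N$. Negative examples alone complete $\tau\pi(a,0)(u,1)$ to an informant for $\{u\}$, so $(u,1)$ must be stored. Positive examples alone complete the same sequence to an informant for $U_{|u|}$. By Lemma 1(2), the base $N'\cup\{(u,1)\}$ must therefore reject $w$. This gives $\sigma(u,w)\le\operatorname{top}_{N'}(w)\le\operatorname{top}_N(w)$, as claimed.

For $m\ge n$, present $\tau_0$ and then, as positive examples, all words of length $m$, all words of length $m-1$, and so on down to length $n$. This begins an informant for $U_n$. We show that $S$ stores a word of each length $\ell$ with $n\le\ell\le m$.

Cut the sequence after the words of length $\ell$, and complete it to an informant for $U_\ell$ without repeating any word. The base $N$ rejects $w=a^\ell$, whereas the final base accepts it. By Lemma 1(1), some stored positive word $u$ has $\sigma(u,w)>\operatorname{top}_N(w)$. We have $|u|\ge\ell$ because $u\in U_\ell$, and the claim excludes $|u|>\ell$. So $|u|=\ell$, and $u$ was stored before the cut.

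Thus $S$ stores at least $m-n+1$ cases on an informant for $U_n$, where $m$ is arbitrary. □

## 5. Conclusions

Under competing semantics, case-based learnability from informant coincides with representability, and both amount to being contained in an indexed family. The standard semantics is strictly weaker. The reason is that a tie lets positive cases correct an overgeneralization after the negative examples have been used up. Several questions remain.

- Is there a structural characterization of $\text{S-CBL.INF}$? It contains all finitely identifiable indexed families, but not all those identifiable with one mind change.
- Which indexed families are learnable under competing semantics with a symmetric measure? The diagonal argument of Theorem 5 does not apply to the regular languages.
- For which families can the size of the final case base be bounded in terms of the target alone?
- Like the measures in [7], ours encode languages by words. Can Theorem 6 be obtained for pattern languages with a metric that reflects the syntax of the words?
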